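\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\lab}{lab}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The optimal trade-off between gossip and periodic global averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
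\maketitle

\begin{abstract}
Many decentralized methods supplement gossip between neighbors with a global average every $\tau$ rounds. We ask whether the two operations together can be faster, in the worst case, than the best use of either one, and we determine the optimal number of rounds for nonconvex problems on rings, meshes and similar graphs of diameter $D\ge\tau$. If only the gradients are Lipschitz, the combination gains nothing. If the Hessians are also Lipschitz and the links can deliver a matrix in $O(D)$ rounds, then finding an $\eps$-stationary point in high dimension takes $\Theta(\tau^{2/3}D^{1/3}\eps^{-3/2})$ rounds for small $\eps$. Gossip alone takes $\Theta(D\eps^{-3/2})$ rounds, and global averaging alone takes $\Theta(\tau\eps^{-7/4})$. The optimal method sends curvature by gossip and gradients by global averaging. The lower bounds involve no oracle and no span condition. They hold for all randomized protocols in which the agents know their functions completely, global averages carry a subquadratic number of bits in the dimension, and gossip messages carry a subexponential number.
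\end{abstract}

\section{Introduction}

We consider $n$ agents, placed at the nodes of a connected graph, that jointly solve
\begin{equation}\label{eq:prob}
\text{minimize}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
over $x\in\reals^d$. The function $f_i$ is smooth, need not be convex, and is known to agent $i$ only. The goal is a point with $\|\nabla f(x)\|\le\eps$, and the cost is the number of communication rounds.

Two ways of communicating are common. In \emph{gossip}, on which gradient tracking is built \cite{DS16,NOS17}, agents talk to their neighbors. This is cheap, but information needs $D$ rounds to cross a graph of diameter $D$. A \emph{global average} reaches everybody at once, but is expensive. Chen et al.\ \cite{CYZ21} therefore proposed \emph{periodic global averaging} (PGA), which inserts one global average every $\tau$ rounds. Feng and Jiang \cite{FJ24} combined PGA with gradient tracking, and Wang and Chi \cite{WC23} studied a randomized schedule. These analyses do not show that the combination outperforms the best method that uses a single operation. Feng and Jiang end their paper by asking how PGA is related to multi-consensus (repeated gossip), and how one should be traded against the other.

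One might expect the two to be substitutes. A gradient of $f$ costs $\tau$ rounds by one route and about $D$ by the other, which suggests the network factor $\min\{\tau,D\}$. We show that this is correct when only the gradients are Lipschitz, and that the answer changes when the Hessians are Lipschitz too. A global average arrives quickly but carries one vector. Gossip is slow, but it moves many vectors during one crossing of the network. Gradients are small and must be fresh, whereas Hessians are large and stay useful for a long time. Giving each operation the task that suits it leads to the factor $\tau^{2/3}D^{1/3}$, and our main theorem says that no protocol does better.

The algorithmic side of this statement rests on known centralized results. Under Lipschitz Hessians, the optimal number of queries is of order $\eps^{-3/2}$ for second-order methods \cite{NP06,CDHS20} and $\eps^{-7/4}$ for first-order methods \cite{LL23,Zhou26,ZWZ26}. Doikov, Chayti and Jaggi \cite{DCJ23} analyzed the reuse of stale Hessians. Adil, Bullins, Sidford and Zhang \cite{ABSZ25} showed that $n_H$ Hessians and $\tilde O(n_H^{-1/2}\eps^{-9/4})$ gradients suffice. Chen, Liu, Luo and Zhang removed the logarithmic factors (see the account in \cite{WZZ26}), and Wu et al.\ \cite{WZZ26} proved a matching query lower bound.

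Query bounds do not settle the question of communication. An agent can inspect its own Hessian, or its entire function, as often as it likes, and it can place any encoding of what it knows in a global average. The standard lower bounds in distributed optimization exclude this, by restricting agents to oracle calls or to updates in a linear span \cite{AS15,SBB17,LD21,TR24}. Such restrictions would prejudge our question, which is precisely what should be sent through which channel. We therefore limit only the number of bits. Networks with a wide local channel and a narrow global one have also been studied for graph problems \cite{AHK20}.

This paper makes the following contributions.
\begin{itemize}
\item We prove a lower bound for every protocol that combines gossip with PGA, with unlimited local computation and arbitrary messages (Theorem~\ref{thm:lower}). This is the main result. To our knowledge, its special cases for gossip alone and for PGA alone have not appeared in this generality either.
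\item We match the bound up to a constant factor with a network version of the method of \cite{ABSZ25}, for which we give a short analysis that allows rounding errors (Theorem~\ref{thm:upper}).
\item We deduce that the combination can beat each operation alone by an unbounded factor, and that this cannot happen under Lipschitz gradients only (Corollary~\ref{cor:main}).
\end{itemize}
Section~\ref{sec:algo} gives the model, the algorithm and the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notation.}
Norms are Euclidean for vectors and operator norms for matrices and tensors. We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. Relative entropy is $\KL$, and $W_1$ is the $1$-Wasserstein distance for the Euclidean metric.

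\section{Hessian gossip with periodic global averaging}\label{sec:algo}

We begin with the communication model. The graph is undirected and connected, with diameter $D\ge1$. Its \emph{separation} $D_0\le D$ is the largest distance between two sets of at least $n/4$ agents each. On large rings and square meshes, $D_0\asymp D\asymp(1-\beta)^{-1/2}$, where $1-\beta$ is the spectral gap of the lazy Metropolis mixing matrix.

\begin{assumption}[Communication]\label{ass:comm}
Let $b,q\ge1$ be integers and $\tau\in\{1,2,\dots\}\cup\{\infty\}$. In every round, each agent may send $qdb$ bits to each neighbor. At the end of every $\tau$th round, each agent submits a vector in $(\mathbb Z/2^b\mathbb Z)^d$, and all agents receive the sum.
\end{assumption}

Thus a global average is an All-Reduce of one vector with $b$-bit entries, and a gossip message has room for $q$ such vectors. Gradient tracking with PGA sends a constant number of vectors per message. A \emph{protocol} lets each agent compute its messages, and finally an output, as arbitrary measurable functions of its own $f_i$, a shared random seed, and everything it has received. It \emph{succeeds} if the output of the first agent satisfies $\|\nabla f(x)\|\le\eps$. The graph and all parameters are common knowledge.

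\begin{assumption}[Smoothness]\label{ass:smooth}
Each $f_i$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.
\end{assumption}

The results are expressed through
\[
N:=\frac{\Delta\sqrt{L_2}}{\eps^{3/2}},\qquad
\kappa:=\frac{L_1}{\sqrt{L_2\eps}},\qquad
\Psi(a,h):=\min\Big\{a\kappa N,\ \ a\sqrt\kappa\,N,\ \ h+a^{2/3}h^{1/3}N\Big\}.
\]
Up to constants, $\kappa N=L_1\Delta/\eps^2$, $\sqrt\kappa N$ and $N$ are the iteration counts of gradient descent, restarted acceleration and the cubic Newton method. The arguments $a$ and $h$ will be the times needed to average a vector and a matrix.

Algorithm~\ref{alg:main} lists Hessian gossip with periodic global averaging (HG-PGA). All agents run it on identical data, so they hold identical iterates. The symbol $g(x)$ denotes a rounded average of the local gradients, with
\begin{equation}\label{eq:g}
\|g(x)-\nabla f(x)\|\le\eps/75 .
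\end{equation}
It comes from the next global average, or from gossip if $\tau>D$. The outer loop follows \cite{ABSZ25}. The inner loop is a preconditioned form of the restarted heavy-ball iterations of \cite{LL23,MT23}, followed by one correction step.

\begin{algorithm}[tb]
\caption{Hessian gossip with periodic global averaging (HG-PGA)}\label{alg:main}
\begin{algorithmic}[1]
\State Input: an integer $T\ge1$. Set $r=\frac15\sqrt{\eps/L_2}$, $\delta=L_2T^2r$ and $x=0$.
\Loop\Comment{one phase}
\State By gossip, compute a symmetric $H$ with $\|H-\nabla^2f(x)\|\le\delta$.
\If{$\lambda_{\min}(H)<-4\delta$}
\State $x\gets x+T^2ru$, where $u$ is a unit eigenvector for $\lambda_{\min}(H)$ with $\inprod{g(x)}{u}\le0$.
\Else
\State Repeat $T^2$ times: $x\gets\textsc{Cycle}(x,H+8\delta I)$.
\EndIf
\EndLoop
\Function{Cycle}{$x_0,M$}
\State $v_0=0$.
\For{$t=0,\dots,T-1$}
\State $v_{t+1}=v_t-M^{-1}g(x_t)$.\Comment{one global average}
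\If{$\|v_{t+1}\|>r/T$}
\State \Return $x_t-\frac{1-\vartheta}{2}v_t+\frac\vartheta2v_{t+1}$, where $\vartheta=r/(T\|v_{t+1}\|)$.
\EndIf
\State $x_{t+1}=x_t+v_{t+1}$.
\EndFor
\State Stop the algorithm and output $\frac{2}{T(T+1)}\big(x_T-x_0+\sum_{t=0}^{T-1}(T-t)x_t\big)$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of HG-PGA]\label{thm:upper}
Let Assumptions~\ref{ass:comm} and~\ref{ass:smooth} hold, with $\min\{N,\kappa N\}\ge1$ and $b\ge C\log(2nd\kappa N)$. Then Algorithm~\ref{alg:main} with a suitable $T$ (or gradient descent, if $\kappa<1$) succeeds within
\[
O\big(\Psi(\min\{\tau,D\},\,D+d/q)\big)
\]
rounds.
\end{theorem}

\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
Suppose that $\min\{N,\kappa N\}\ge C$. There is $\theta>0$, depending only on $N$ and $\kappa$, with the following property. Let Assumption~\ref{ass:comm} hold on a graph with $D_0\ge3$, and let $\max\{b,\log(nq)\}\le\theta d$. If a $K$-round protocol succeeds with probability at least $1/2$ on every instance satisfying Assumption~\ref{ass:smooth}, then
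\[
K\gtrsim\Psi(\min\{\tau,D_0\},\,D_0).
\]
\end{theorem}

The two bounds agree up to a constant factor whenever $D_0\asymp D$ and $d\lesssim qD$. We single out the regime of high accuracy.

\begin{corollary}\label{cor:main}
Suppose that the hypotheses of both theorems hold, and that $D_0\asymp D$, $d\lesssim qD$ and $\tau\le D$. If $\min\{N,\kappa\}\ge(D/\tau)^{2/3}$, the optimal number of rounds is of order
\[
\underbrace{\tau^{2/3}D^{1/3}\,\frac{\Delta\sqrt{L_2}}{\eps^{3/2}}}_{\text{gossip and PGA}},\qquad
\underbrace{D\,\frac{\Delta\sqrt{L_2}}{\eps^{3/2}}}_{\text{gossip alone}},\qquad
\underbrace{\tau\,\frac{\Delta L_1^{1/2}L_2^{1/4}}{\eps^{7/4}}}_{\text{PGA alone}}.
\]
If instead $\kappa\le1$, the optimal number of rounds is of order $\tau L_1\Delta/\eps^2$, with or without gossip. The same is true if the Lipschitz condition on the Hessians is dropped.
\end{corollary}

Three comments may help to interpret these results.
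\begin{itemize}
\item In $K$ rounds there is time for $K/\tau$ global averages and $K/D$ multi-consensus phases. The first rate says that the resources needed satisfy $(K/\tau)^2(K/D)\asymp N^3$. Within this regime, halving the number of global averages must be paid for with four times as many multi-consensus phases.
\item For $\kappa\ge(D/\tau)^2$, the combination is faster than each single operation by a factor of order at least $(D/\tau)^{2/3}$.
\item The gain does not require long messages. The hypotheses can be met with $q=1$ on any ring with $n\ge d$, provided that $d/\log n$ is large enough in terms of $N$ and $\kappa$. The Hessian then travels one column per round, and each column can be formed from a difference of local gradients.
\end{itemize}

\section{Algorithm analysis}\label{sec:upper}

The analysis needs one descent inequality. Note that $\eps=25L_2r^2$, so the error in \eqref{eq:g} is at most $L_2r^2/3$.

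\begin{lemma}[Descent inequality]\label{lem:descent}
A cycle that returns decreases $f$ by at least $L_2r^3$. A cycle that stops the algorithm outputs an $\eps$-stationary point. Every completed phase decreases $f$ by at least $T^2L_2r^3$.
\end{lemma}

\begin{proof}
In an eigenvector step, the curvature of $f$ along $u$ is at most $-3\delta$. By Taylor's theorem, $f$ changes by at most $(\frac13-\frac32+\frac16)L_2(T^2r)^3\le-T^2L_2r^3$.

Now consider a phase with cycles. A cycle that returns moves $x$ by at most $r$, and an output lies within $2r$ of $x_0$. All points of the phase therefore lie within $2T^2r$ of its starting point. On this ball $\|\nabla^2f-H\|\le3\delta$, so
\[
M\succeq4\delta I,\qquad\nabla^2f\preceq M,\qquad\|M-\nabla^2f\|\le11\delta .
\]
Write $g_t=g(x_t)=-M(v_{t+1}-v_t)$.

Suppose that the cycle returns $x_t+w$ at step $t$. For $1\le j\le t$, the trapezoidal rule gives
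\[
f(x_j)-f(x_{j-1})\le\tfrac12\inprod{g_j+g_{j-1}}{v_j}+\frac{L_2r^3}{3T}+\frac{L_2r^3}{12T^3}.
\]
The inner products telescope to $-\frac12\inprod{Mv_{t+1}}{v_t}$. Since $\|w\|\le r/T$ and $t<T$, we get
\[
f(x_t+w)-f(x_0)\le\phi(w)+\tfrac5{12}L_2r^3,\qquad
\phi(w):=-\tfrac12\inprod{Mv_{t+1}}{v_t}+\inprod{g_t}{w}+\tfrac12\inprod{Mw}{w}.
\]
Substitution shows that $\phi(-v_t/2)=-\frac38\inprod{Mv_t}{v_t}$ and $\phi(v_{t+1}/2)=-\frac38\inprod{Mv_{t+1}}{v_{t+1}}$. By convexity,
\[
\phi(w)\le-\tfrac32\vartheta\delta\|v_{t+1}\|^2\le-\tfrac32\delta(r/T)^2=-\tfrac32L_2r^3 .
\]
This proves the first claim, and with it the third.

Suppose that the cycle stops the algorithm. Let $\bar x$ and $\bar g$ be the averages of $x_t$ and $g_t$ with weights $2(T-t)/(T(T+1))$. Because $x_T-x_0=-\sum_{t<T}(T-t)M^{-1}g_t$, the output is $\bar x+w$ with $w=-M^{-1}\bar g$ and $\|w\|\le2r/T^2$. When $\nabla f$ is expanded around $\bar x$, the linear terms average to zero, so $\|\nabla f(\bar x)-\bar g\|\le(\frac12+\frac13)L_2r^2$. Hence
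\[
\|\nabla f(\bar x+w)\|\le\|\nabla f(\bar x)+Mw\|+11\delta\|w\|\le(\tfrac56+22)L_2r^2\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The agents round gradient entries to multiples of $\eps/(75\sqrt d)$ and Hessian entries to multiples of $\delta/d$, and they add the resulting integers modulo $2^b$. Gradients are evaluated within distance $r$ of the set $\{f\le f(0)\}$, where $\|\nabla f\|\le\sqrt{2L_1\Delta}+L_1r$. Also $\|\nabla^2f\|\le L_1$. The true sums are thus polynomially bounded in $nd\kappa N$ and can be recovered from their residues.

Pipelining up and down a breadth-first spanning tree computes $j$ vector sums in $O(D+j/q)$ rounds. With $a=\min\{\tau,D\}$ and $h=D+d/q$, a gradient therefore costs $O(a)$ rounds and a Hessian $O(h)$ rounds.

We have $L_2r^3=\Delta/(125N)$. By Lemma~\ref{lem:descent}, there are at most $1+125N/T^2$ phases, each lasting $O(h+aT^3)$ rounds. The choice $T=\lceil(h/a)^{1/3}\rceil$ gives $O(h+a^{2/3}h^{1/3}N)$ rounds.

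If $\kappa\ge1$, we may instead take $T=\lceil\sqrt{5\kappa}\rceil$. Then $\delta\ge L_1$, so $H=0$ is admissible and no Hessian is sent. There are at most $1+125N$ cycles, which take $O(a\sqrt\kappa N)$ rounds.

If $\kappa<1$, then $\Psi(a,h)=a\kappa N$. The step $x\gets x-g(x)/L_1$ decreases $f$ by at least $\eps^2/(10L_1)$ while $\|g(x)\|>\eps/2$, so $O(a\kappa N)$ rounds suffice.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

We construct a random instance that is shared between two parties, Alice and Bob, and that determines a sequence of pointers. The proof rests on two facts. The parties cannot find the last pointer quickly (Lemma~\ref{lem:hiding}), and every approximate stationary point of a certain smooth function reveals it (Lemma~\ref{lem:embed}).

Several ingredients have precedents. The first fact is a form of pointer chasing \cite{NW93}, combined with the hardness of set disjointness for sparse random sets \cite{BFS86}. Hidden paths give communication lower bounds for discrete local search \cite{BDN19}. Long quadratic blocks joined by nonlinear gates underlie the query bounds of \cite{Zhou26,ZWZ26}. The additional difficulty here is that a party who knows its function can read any secret direction stored in it. We therefore plant each secret among a very large number of decoys, and arrange that only the sum of the two functions singles it out.

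\subsection{The random instance}

Fix integers $S\ge1$, $k\ge2$ and an odd $\ell\ge1$. In an \emph{exchange}, Alice and Bob simultaneously send each other a message of prescribed length. A \emph{two-party protocol} has $S$ epochs. Each epoch consists of $k\ell-1$ \emph{short} exchanges, and consecutive epochs are separated by one \emph{long} exchange.

We consider a sequence of deterministic two-party protocols, indexed by a dimension $m\to\infty$, in which short messages have $\Lambda_0=o(m^2)$ bits and the whole transcript has $\Lambda=e^{o(m)}$ bits. All asymptotic notation refers to this limit, with $S,k,\ell$ fixed, and $m$ is always taken large enough.

Choose $\zeta\to0$ so slowly that $\zeta\ge m^{-1/4}$, $\Lambda_0=o(\zeta^4m^2)$ and $\log\Lambda=o(\zeta m)$. With a small absolute constant $\gamma>0$, set
\[
G=\lceil e^{\zeta m}\rceil,\qquad P=G^5,\qquad Q=P\lceil e^{\gamma m}\rceil,\qquad\omega=5\sqrt\zeta .
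\]
Fix unit vectors $e_1,\dots,e_P\in\reals^m$ with $|\inprod{e_p}{e_{p'}}|\le\omega$ for $p\ne p'$. Random vectors have this property, since a given pair fails with probability at most $2e^{-\omega^2m/2}$. For $v\in\reals^m$ and $t>0$,
\begin{equation}\label{eq:count}
\#\{p:|\inprod{e_p}{v}|\ge t\}\le2\|v\|^2/t^2\qquad\text{if }\ \omega\|v\|^2\le t^2/2 .
\end{equation}
Indeed, summing $j$ such vectors with suitable signs gives $j^2t^2\le(j+j^2\omega)\|v\|^2$.

Let $\sigma$ be the uniform law on the unit sphere. Let $\nu$ be the law of $y+\xi$, where $y\sim\sigma$ and $\xi\sim\mathcal N(0,I_m/(100m))$ are independent.

An instance has $S$ \emph{segments} of $k$ \emph{links} each. The links $(s,i)\in[S]\times[k]$ are ordered lexicographically. For each link we draw the following independently, omitting $(s,i)$ from the notation.
\begin{itemize}
\item For each $j\in[\ell]$, a \emph{table} $(U_j^p)_{p\in[P]}$ of independent Haar matrices in $\mathrm{SO}(m)$. Alice holds it if $j$ is odd, and Bob if $j$ is even.
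\item A \emph{decoding list} $(c_u)_{u\in[Q]}$ of independent samples from $\nu$, held by Bob. Position $u$ has a fixed label $\lab(u)\in[P]$, and all labels are used equally often.
\item Two \emph{marker lists}, one per party, each with $G^2$ independent uniform elements of $[P]$.
\item Auxiliary variables, held by nobody: a uniform position in each of the three lists, and a noise vector $\xi$ as above. The position in the decoding list is denoted by $I$.
\end{itemize}
The \emph{pointer} of the link is $J_{s,i}=\lab(I)$. Put $J_{s,0}=1$. The \emph{key} of segment $s$ is $J_s^\star=J_{s-1,k}$, with $J_1^\star=1$. Within link $(s,i)$, define
\[
U_j=U_j^{J_s^\star},\qquad y_0=e_{J_{s,i-1}},\qquad y_j=U_jy_{j-1}\quad(j\in[\ell]).
\]
Finally we perform three \emph{plantings} per link. We overwrite $c_I$ with $y_\ell+\xi$, then the chosen entry of Alice's marker list with $J_{s,i}$, and then that of Bob's marker list with $J_{s,i}$.

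To pass from one pointer to the next, the parties must multiply by $\ell$ matrices that they hold alternately. A long message could carry all the relevant matrices of a segment, but only after its key is known.

\subsection{The last pointer stays hidden}

The \emph{view} of a party consists of its input, the messages exchanged so far, and the keys of the epochs that have begun. Thus $J_s^\star$ is revealed for free after the long exchange that precedes epoch $s$.

Let $X$ be one table or list, and let $O$ collect the other inputs and auxiliary variables. Suppose that $X$ is independent of $O$. Run the protocol up to some time, and optionally let the holder of $X$ append a string computed from its view. Call the resulting transcript $\Pi$ and its length $\Lambda'$. The \emph{cell} $\cT$ is the set of values of $X$ for which the holder would have produced the same bits, given its other inputs, the revealed keys and the messages it received. For fixed $O$, the cells are the level sets of $\Pi$, and there are at most $2^{\Lambda'}$ of them. This gives three properties.
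\begin{enumerate}
\item[(C1)] Given $(O,\Pi)$, the variable $X$ has its prior law conditioned on $\cT$.
\item[(C2)] The cell is determined by the holder's view at the moment it composed its last bits. If nothing is appended, this is its view \emph{before} the last exchange.
\item[(C3)] The prior measure of the cell satisfies $\log(1/\Prob(\cT))\le\Lambda'+m$, except with probability $e^{-m}$.
\end{enumerate}
Since the entries of $X$ are independent, superadditivity of relative entropy also gives
\begin{equation}\label{eq:super}
\sum_u\KL\big(\mathrm{law}(X_u\mid\cT)\,\|\,\mathrm{law}(X_u)\big)\le\log(1/\Prob(\cT)).
\end{equation}

The first auxiliary lemma says that $o(m^2)$ bits can describe a rotation only on a subspace of dimension $o(m)$.

\begin{lemma}[Partially known rotations]\label{lem:rot}
Let $\mu$ be a law on $\mathrm{SO}(m)$ with $\KL(\mu\|\mathrm{Haar})\le\Gamma$. There is a subspace $E$ of dimension at most $C\Gamma/(\zeta^2m)$, with orthogonal projector $P_E$, such that for $U\sim\mu$ and every unit vector $y$,
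\[
W_1(\mathrm{law}(Uy),\sigma)\le\zeta+2\|P_Ey\|.
\]
\end{lemma}

\begin{proof}
We use concentration on $\mathrm{SO}(m)$ \cite[Chapter~5]{Meckes19}: if $\phi$ is $1$-Lipschitz in the Frobenius norm and has Haar mean zero, then $\log\E_{\mathrm{Haar}}e^{t\phi}\le Ct^2/m$ for all $t$. The variational formula for relative entropy then gives $\E_\mu\phi\le C\sqrt{\Gamma/m}$.

Call a unit vector $y$ bad if $W_1(\mathrm{law}(Uy),\sigma)>\zeta$. Let $y^1,\dots,y^j$ be a largest orthonormal family of bad vectors, and let $E$ be its span. Badness is an open condition, so the family can be chosen measurably from a countable set of frames.

By Kantorovich duality, there are $1$-Lipschitz functions $\phi_i$ with $\E_\sigma\phi_i=0$ and $\E_\mu\phi_i(Uy^i)>\zeta$. If $j\ge1$, orthonormality makes $j^{-1/2}\sum_i\phi_i(Uy^i)$ a $1$-Lipschitz function of $U$. Hence $\sqrt j\,\zeta\le C\sqrt{\Gamma/m}$. No unit vector in $E^\perp$ is bad, and every unit $y\notin E$ is within $2\|P_Ey\|$ of such a vector. For $y\in E$ the claim is trivial.
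\end{proof}

The second lemma bounds the effect of a planting.

\begin{lemma}[Planting]\label{lem:plant}
Let $X$ be a list of $Q'$ independent samples from a law $\rho$. Let $I'$ be its auxiliary position, which we now exclude from $O$, and assume that $X$, $O$ and $I'$ are independent. Let $Z$ and the revealed keys be functions of $O$. The total variation distance between the laws of $(O,I',\Pi)$ before and after the substitution $X_{I'}:=Z$ equals $\E\phi(Z)$. Here the expectation is taken before the substitution, $\phi$ is a $[0,1]$-valued function determined by the holder's view, and
\[
\int\phi\,d\rho\le\sqrt{(\Lambda'+m)/Q'}
\]
except with probability $e^{-m}$.
\end{lemma}

\begin{proof}
For a cell of positive measure, let $h_u(z)$ be the probability that the list lies in $\cT$ when its $u$th entry is set to $z$, divided by $\Prob(\cT)$. This is the density of $X_u$ given $\cT$, relative to $\rho$. For fixed $O$ and $I'=u$, the substitution multiplies the probability of the corresponding transcript by $h_u(Z)$. The distance is therefore $\E\phi(Z)$ with
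\[
\phi=\frac1{Q'}\sum_u(1-h_u)_+ .
\]
Pinsker's inequality, the Cauchy--Schwarz inequality and \eqref{eq:super} give $\int\phi\,d\rho\le\sqrt{\log(1/\Prob(\cT))/(2Q')}$. Now apply (C2) and (C3).
\end{proof}

\begin{lemma}[Hiding]\label{lem:hiding}
At the end of the protocol, each party can guess $J_{S,k}$ with probability only $o(1)$.
\end{lemma}

\begin{proof}
We perform the $3Sk$ plantings one at a time, in order. Probabilities always refer to a run of the protocol on the instance that contains only the plantings made so far. \emph{Time $t$} of an epoch is the moment after its first $t$ short exchanges.

A random unit vector $y$ is \emph{spread} for a party if $\E\,W_1(\mathrm{law}(y\mid\text{view}),\sigma)=o(1)$. A pointer is \emph{hidden} if every set of at most $G$ indices computed from either party's view contains it with probability $o(1)$. We prove the following for each link $(s,i)$ in turn.
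\begin{enumerate}
\item[(a)] Before the plantings of this link, and for each $j\in[\ell]$, the vector $y_j$ is spread at time $(i-1)\ell+j-1$ of epoch $s$ for the party that does not hold $U_j$.
\item[(b)] After these plantings, $J_{s,i}$ is hidden at time $i\ell-1$ of epoch $s$, and all earlier pointers remain hidden at their own times.
\end{enumerate}
The lemma follows from (b) for the last link.

\smallskip
\emph{Proof of (a).} We use induction on $j$ and write $t=(i-1)\ell+j-1$. Let $X$ be the table containing $U_j$. No planting made so far depends on $X$, so $X$ is independent of $O$. Both $y_{j-1}$ and $J_s^\star$ are functions of $O$. Let $\mu_t$ be the law of $U_j$ given $O$ and the transcript at time $t$. By (C1), it is the marginal of entry $J_s^\star$ in the current cell.

We first claim that $\KL(\mu_0\|\mathrm{Haar})\le1$ with probability $1-o(1)$. For $s=1$, nothing has been sent. For $s>1$, consider the indices $p$ whose marginal in the cell at time $0$ has relative entropy above $1$. By \eqref{eq:super} and (C3), there are at most $\Lambda+m\le G$ of them with probability $1-o(1)$. By (C2), the holder can compute them before the long exchange. At that moment $J_s^\star$ is hidden by (b), which proves the claim.

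Conditioning on the short messages of the epoch raises the expected relative entropy by at most their length $2k\ell\Lambda_0$. Markov's inequality, applied on the event $\KL(\mu_0\|\mathrm{Haar})\le1$, shows that $\KL(\mu_t\|\mathrm{Haar})\le\zeta^4m^2$ with probability $1-o(1)$. In that case let $E$ be given by Lemma~\ref{lem:rot}, and otherwise let $E=\{0\}$. Then $\dim E\le C\zeta^2m$. The other party's view is a function of $(O,\Pi)$ and $W_1$ is convex, so it suffices to prove
\begin{equation}\label{eq:proj}
\E\|P_Ey_{j-1}\|=o(1).
\end{equation}

If $t=0$, Lemma~\ref{lem:rot} applies with $\Gamma=1$ with probability $1-o(1)$, and gives $E=\{0\}$ because $\zeta^2m\to\infty$. If $t\ge1$, then $E$ is determined by the holder's view at time $t-1$, by (C2) and because the key has been revealed. There are two cases.

For $j\ge2$, the vector $y_{j-1}$ is spread for the holder at time $t-1$. The left side of \eqref{eq:proj} is then at most $C\zeta+o(1)$.

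For $j=1$, we have $y_0=e_{J_{s,i-1}}$, and this pointer is hidden at time $t-1$. The unit sphere of $E$ has a $\frac12$-net of at most $5^{\dim E}$ points. If $\|P_Ee_p\|\ge2\sqrt{2\omega}$, then $e_p$ has inner product at least $\sqrt{2\omega}$ with a point of the net. By \eqref{eq:count}, this holds for at most $5^{\dim E}/\omega\le G$ indices $p$. The pointer avoids these indices with probability $1-o(1)$, which proves \eqref{eq:proj}.

\smallskip
\emph{Proof of (b).} We work at time $i\ell-1$ and write $J=J_{s,i}$. Since $\ell$ is odd, $y_\ell$ is spread for Bob. Apply Lemma~\ref{lem:plant} to the decoding list with $Z=y_\ell+\xi$, and let Bob append any subset of $[P]$. Then $\Lambda'=e^{o(m)}$, so $\int\phi\,d\nu\le e^{-\gamma m/3}$ with probability $1-o(1)$.

Condition on Bob's view, and let $W$ be the $W_1$ distance of $y_\ell$ from $\sigma$. Couple $y_\ell$ with $y'\sim\sigma$ so that $\E\|y_\ell-y'\|^2\le2W$. The noise is independent of the view. By convexity and the formula for the relative entropy of two Gaussians, $\KL(\mathrm{law}(Z)\|\nu)\le100mW$. The data-processing inequality yields
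\[
\E[\phi(Z)\mid\text{view}]\le\frac{100mW+\log2}{\log(1/\int\phi\,d\nu)} .
\]
Since $\E W=o(1)$, the first planting changes the law of $(O,I,\Pi)$ by $o(1)$.

Before this planting, $J$ is uniform and independent of both views. A set $\cS\subseteq[P]$ computed by Alice is a function of $(O,\Pi)$, and one computed by Bob can be appended to $\Pi$. After the planting, every set computed by either party therefore satisfies
\begin{equation}\label{eq:unif}
\Prob(J\in\cS)\le\E|\cS|/P+o(1).
\end{equation}
The same comparison shows that earlier pointers remain hidden, since an earlier view is part of the current one.

Next apply Lemma~\ref{lem:plant} to Alice's marker list with $Z=J$, and let her append any $G$ indices. Now $\Lambda'+m=O(G\log G)$ and $Q'=G^2$, so the mean of $\phi$ over $[P]$ is at most $G^{-1/3}$ with probability $1-o(1)$. Using \eqref{eq:unif} with $\cS=\{\phi>G^{-1/6}\}$ gives $\E\phi(J)=o(1)$. After the second planting, \eqref{eq:unif} thus still holds for all of Bob's sets and for Alice's sets of size at most $G$, and earlier pointers remain hidden.

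The third planting is treated in the same way, using \eqref{eq:unif} for Bob. Afterwards \eqref{eq:unif} holds for both parties' sets of size at most $G$. Since $G/P\to0$, this proves (b).
\end{proof}

\subsection{Stationary points reveal the last pointer}

\begin{lemma}[Embedding]\label{lem:embed}
Suppose that $S=1$ or $k\le2\ell^2$. There are absolute constants $C_0\ge1$ and $\eta\in(0,1)$, and smooth functions $F_A$ and $F_B$ on $(\reals^m)^{S(k\ell+k+1)}$, determined by Alice's and Bob's inputs respectively, such that the following hold for $F=F_A+F_B$ with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] The second derivatives of $F_A$ and $F_B$ have norm at most $C_0\ell^2$, and their third derivatives have norm at most $C_0$.
\item[(ii)] $F(0)-\inf F\le Sk+(S-1)\ell^2$.
\item[(iii)] If $\|\nabla F(x)\|\le\eta$, then the last block of $x$ is within $1/4$ of $e_{J_{S,k}}$.
\end{enumerate}
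\end{lemma}

\begin{proof}
We work on the event that, in every link,
\begin{itemize}
\item $\|\xi\|\le1/8$;
\item the vectors $c_u$ have norm at least $3/4$ and mutual distance at least $1$;
\item the pointer is the only value common to the two marker lists.
\end{itemize}
The planted decoding list still has law $\nu^{\otimes Q}$, because $y_\ell$ is uniform. Each norm or distance condition fails with probability $e^{-\Omega(m)}$, so a union bound applies when $\gamma$ is small. The marker condition fails with probability at most $G^4/P$ per link. The event thus has probability $1-o(1)$.

\smallskip
\emph{Variables.} Link $(s,i)$ has blocks $x_0,\dots,x_\ell\in\reals^m$. We use the rescaled variables $z_0=x_0$, $z_\ell=x_\ell$, and $z_j=\sqrt\ell\,x_j$ for $0<j<\ell$. The link stores its pointer in a \emph{register} $v_{s,i}$. For $i<k$, the register is the block $z_0$ of the next link. For $i=k$, it is an additional block. The last block of $x$ is $v_{S,k}$.

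The registers $v_{s,k}$ with $s<S$ are \emph{key registers}. Put $R=\ell^2$. A register $v$ has scale $R_v=R$ if it is a key register, and $R_v=1$ otherwise. A key register will switch on curvature of size $R$ over a distance of order $R$, which keeps the third derivative bounded.

\smallskip
\emph{The function.} Let $\lambda$ be a small absolute constant and $\eta=\lambda/20$. Fix smooth functions as follows.
\begin{itemize}
\item $\sat(t)=t$ on $[0,1]$, $\sat$ is constant on $[2,\infty)$, and $0\le\sat'\le1$.
\item $\Phi=0$ on $(-\infty,\lambda/8]$, $\Phi'=1$ on $[\lambda/4,\infty)$, and $0\le\Phi'\le1$.
\item $\chi:\reals^m\to[0,1]$ has a fixed radial profile, equals $1$ for $\|z\|\le\frac14$, and vanishes for $\|z\|\ge\frac13$.
\item $\psi_1$ and $\psi_2$ increase from $0$ to $1$ across $[0.99,0.995]$ and $[\frac14,\frac12]$ respectively, and are constant elsewhere.
\end{itemize}
Define, with value zero at the origin,
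\[
\varrho(v)=3R\sat\Big(\frac{\|v\|}{3R}\Big)\frac v{\|v\|},\qquad
w_p(v)=\psi_1\Big(\frac{\inprod{e_p}{v}}{\|v\|}\Big)\,\psi_2\Big(\frac{\inprod{e_p}{v}}R\Big).
\]
The map $\varrho$ is the identity for $\|v\|\le3R$. The functions $w_p$ have disjoint supports.

The function $F$ is a sum of four kinds of terms. The first link of each segment has a \emph{source term} $\frac12\|z_0\|^2-\inprod{e_1}{z_0}$. Each link, with register $v$, has a \emph{decoding term} and a \emph{register term},
\begin{gather}
-\lambda\sum_{u\in[Q]}\chi(z_\ell-c_u)\tanh\inprod{e_{\lab(u)}}{v},\label{eq:dec}\\
\frac{\|v\|^2}{2R_v}+\sum_{p\in[P]}\Big[(1-\alpha_p-\alpha_p')\,\Phi\big(\inprod{e_p}{\varrho(v)}\big)+\Phi\big(-\inprod{e_p}{\varrho(v)}\big)\Big].\label{eq:reg}
\end{gather}
Here $\alpha_p,\alpha'_p\in\{0,1\}$ indicate whether $p$ occurs in Alice's and Bob's marker lists. The coefficient $1-\alpha_p-\alpha'_p$ equals $-1$ at the pointer and belongs to $\{0,1\}$ elsewhere. Thus the register term rewards motion towards the pointer only.

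Each segment also has a \emph{transport term}. For $s=1$ it is
\begin{equation}\label{eq:soft}
\frac\ell2\sum_{i,j}\|z_j-U_jz_{j-1}\|^2,
\end{equation}
where the sum runs over the links $i$ of the segment and over $j\in[\ell]$. For $s>1$ it is
\begin{equation}\label{eq:lookup}
\begin{split}
&\ell\sum_{i,j}\big(\|z_j\|^2+\|z_{j-1}\|^2\big)\\
&\quad+100R^3\sum_{p\in[P]}w_p(v_{s-1,k})\Big[4(2-\alpha_p-\alpha'_p)-\sat\Big(\frac{A_p}{100R^3}\Big)-\sat\Big(\frac{B_p}{100R^3}\Big)\Big].
\end{split}
\end{equation}
In this formula $\alpha_p,\alpha'_p$ belong to link $(s-1,k)$, and $A_p$ and $B_p$ are the parts of $\frac\ell2\sum_{i,j}\|z_j+U_j^pz_{j-1}\|^2$ with odd and even $j$. The bracket is nonpositive for $p=J_s^\star$ and nonnegative otherwise. If $w_{J_s^\star}=1$ and both arguments of $\sat$ are below $1$, then \eqref{eq:lookup} equals \eqref{eq:soft} by the parallelogram law.

After the brackets are expanded, each summand depends on the input of at most one party. We assign the summands that involve Bob's input to $F_B$ and the rest to $F_A$.

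\smallskip
\emph{Proof of (i).} The quadratic terms have Hessians of norm $O(R)$. At most one summand of \eqref{eq:dec} is active at a point, so its derivatives are $O(1)$.

Consider the sum in \eqref{eq:reg} as a function of $\varrho(v)$, which has norm at most $6R$. By \eqref{eq:count}, only $O(R^2)$ indices are active at a point. Since $\omega\to0$, their Gram matrix has norm at most $2$. The second and third derivatives of the sum are therefore $O(1)$, and its gradient is $O(R)$. The $j$th derivative of $\varrho$ is $O(R^{1-j})$, so the composition has second and third derivatives $O(1)$.

The form $A_p$ is positive semidefinite with Hessian $O(R)$. Where $A_p\le200R^3$, its gradient is thus $O(R^2)$. It follows that the $j$th derivative of $R^3\sat(A_p/(100R^3))$ is $O(R^{3-j})$ for $0\le j\le3$, and likewise for $B_p$. The $j$th derivative of $w_p$ is $O(R^{-j})$, and at most one $w_p$ is active. So \eqref{eq:lookup} has second derivative $O(R)$ and third derivative $O(1)$.

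These estimates hold for each party's share. Terms of the same kind involve disjoint sets of blocks, which proves (i).

\smallskip
\emph{Proof of (ii).} We have $F(0)=0$. Transport terms are nonnegative, because $\sat(t)\le t$. Source, decoding and register terms are at least $-\frac12$, $-\lambda$ and $-R_v/2$ respectively. Summing these bounds and using $k\ge2$ gives (ii).

\smallskip
\emph{Proof of (iii).} Let $\|\nabla F(x)\|\le\eta$. The constants $C$ below do not depend on $\lambda$. We use induction on $s$, and assume that $s=1$ or $w_{J_s^\star}(v_{s-1,k})=1$.

Each function $\Phi(\pm\inprod{e_p}{\varrho(v)})$ is nondecreasing along rays from the origin. If $\Sigma$ denotes the sum in \eqref{eq:reg} and $J$ the pointer of its link, it follows that
\begin{equation}\label{eq:ray}
\inprod{\nabla\Sigma(v)}{v}\ge-|\inprod{e_J}{v}|.
\end{equation}

\emph{Step 1: every link of segment $s$ transports $z_0$ to $z_\ell$.} Fix a link. Write the contribution of the source, decoding and register terms to $\nabla_{z_0}F$ as $z_0-u_0$, and their contribution to $\nabla_{z_\ell}F$ as $-u_\ell$. Then $\|u_\ell\|\le C\lambda$, and $\inprod{u_0}{z_0}\le(1+\lambda)\|z_0\|$ by \eqref{eq:ray}. The rescaling and the Cauchy--Schwarz inequality give $\sum_j\|\nabla_{z_j}F\|\le2\eta$.

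Let $d_j=z_j-U_jz_{j-1}$ and $Z=\max_j\|z_j\|$. Expanding $\sum_j\inprod{\nabla_{z_j}F}{z_j}$ and using $\sat'\le1$, we obtain
\[
\tfrac12Z^2\le\|z_0\|^2+\ell\sum_j\|d_j\|^2\le(1+C\lambda)Z .
\]
Hence $Z\le4$ in every link of the segment. For $s>1$ and $p=J_s^\star$, this implies $A_p,B_p\le32k\ell^2<100R^3$. As a function of the segment's variables, the transport term therefore agrees with \eqref{eq:soft} near $x$. Consequently,
\[
\nabla_{z_\ell}F=\ell d_\ell-u_\ell,\qquad
\nabla_{z_j}F=\ell d_j-\ell U_{j+1}^{\mathsf T}d_{j+1}\ \ (0<j<\ell),\qquad
\nabla_{z_0}F=z_0-u_0-\ell U_1^{\mathsf T}d_1 .
\]
Solving these equations backwards gives $\ell\|d_j\|\le\|u_\ell\|+2\eta$ for all $j$, and
\begin{equation}\label{eq:transport}
\|z_0-u_0\|\le\|u_\ell\|+2\eta,\qquad
\|z_\ell-U_\ell\cdots U_1z_0\|\le\|u_\ell\|+2\eta .
\end{equation}

\emph{Step 2: a link with $\|z_\ell-c_I\|<\frac14$ sets its register.} Let $v$ be the register and $J$ the pointer. Near $x$, the decoding term equals $-\lambda\tanh\inprod{e_J}{v}$. If $i=k$, put $\Xi=\nabla_vF$. If $i<k$, let $\Xi$ be the vector $z_0-u_0$ of the next link. In both cases $\|\Xi\|\le C\lambda$, and
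\begin{equation}\label{eq:Xi}
\Xi=\frac v{R_v}+\nabla\Sigma(v)-\lambda\tanh'(\inprod{e_J}{v})\,e_J+\sum_p\beta_p\nabla w_p(v).
\end{equation}
The coefficients $\beta_p$ come from \eqref{eq:lookup} for the next segment. They satisfy $\beta_J\le0\le\beta_p$ for $p\ne J$, and they all vanish unless $v$ is a key register.

Each $w_p$ is nondecreasing along rays. If $v\ne0$ and $\beta_J\inprod{\nabla w_J(v)}{v}=0$, then \eqref{eq:ray} and \eqref{eq:Xi} give
\begin{equation}\label{eq:radial}
\|v\|/R_v\le|\inprod{e_J}{v}|/\|v\|+C\lambda .
\end{equation}
The radial derivative of $w_J$ vanishes for $\|v\|>R$, so $\|v\|\le2R_v$ in all cases. In particular, $\varrho$ is the identity near $v$. A key register cannot lie in the support of $w_p$ for $p\ne J$. Indeed, there $|\inprod{e_J}{v}|\le0.15\|v\|$ and $\|v\|\ge R/4$, contradicting \eqref{eq:radial}. So only $p=J$ contributes to the last sum in \eqref{eq:Xi}.

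Write $v=te_J+v'$ with $v'\perp e_J$. If $\pm\inprod{e_p}{v}\ge\lambda/8$ for some $p\ne J$, then $\pm\inprod{e_p}{v'}\ge\lambda/8-2\omega R\ge0$. Hence $\inprod{\nabla\Sigma(v)}{v'}\ge0$. Also $\inprod{\nabla w_J(v)}{v'}\le0$. The inner product of \eqref{eq:Xi} with $v'$ therefore gives
\begin{equation}\label{eq:perp}
\|v'\|\le R_v\|\Xi\|\le C\lambda R_v .
\end{equation}
Next take the inner product with $e_J$. By \eqref{eq:count}, the indices $p\ne J$ contribute at most $C\omega R^2/\lambda^2\le\eta$ in absolute value. With $W=-\beta_J\inprod{\nabla w_J(v)}{e_J}\ge0$, we get
\begin{equation}\label{eq:along}
\big|t/R_v-\Phi'(t)-\Phi'(-t)-\lambda\tanh'(t)-W\big|\le\|\Xi\|+\eta .
\end{equation}
Since $\Phi'(t)+\Phi'(-t)+\lambda\tanh'(t)\ge\lambda/2$ for every $t$, it follows that
\begin{equation}\label{eq:kick}
t/R_v\ge\lambda/2-\|\Xi\|-\eta .
\end{equation}

We claim that $t\ge\lambda/4$. Otherwise \eqref{eq:kick} forces $\|\Xi\|>2\eta$. Then $i<k$, and the next link has $u_\ell\ne0$ by \eqref{eq:transport}. On the other hand, \eqref{eq:perp}, \eqref{eq:kick} and $t<\lambda/4$ give $\|v\|\le C\lambda$. By \eqref{eq:transport}, the next link then has $\|z_\ell\|\le C\lambda<\frac13$. Its decoding term vanishes near $x$, so $u_\ell=0$, a contradiction.

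Thus $\Phi'(t)=1$ and $\Phi'(-t)=0$. If $v$ is not a key register, then $W=0$, and \eqref{eq:perp} and \eqref{eq:along} give
\begin{equation}\label{eq:set}
\|v-e_J\|\le C\lambda .
\end{equation}
If $v$ is a key register, they give $t\ge(1-C\lambda)R$ and $\|v'\|\le C\lambda R$, so $w_J(v)=1$.

\emph{Step 3: induction along the segment.} In the first link $u_0=e_1=y_0$, so $\|z_0-y_0\|\le C\lambda$ by \eqref{eq:transport}. Whenever a link satisfies this inequality, \eqref{eq:transport} gives $\|z_\ell-c_I\|\le C\lambda+\|\xi\|<\frac14$, and Step~2 applies. For $i<k$, \eqref{eq:set} is the same inequality for the next link. Its constant does not depend on the previous one, so errors do not accumulate. For $i=k$, Step~2 gives the induction hypothesis for segment $s+1$ if $s<S$, and assertion (iii) if $s=S$.
\end{proof}

\subsection{From two parties to the network}

We now combine Lemmas~\ref{lem:hiding} and~\ref{lem:embed}.

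\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\kappa\ge1$. Otherwise replace $L_2$ by the smaller constant $L_1^2/\eps$, which turns $(N,\kappa)$ into $(\kappa N,1)$ and leaves the claimed bound unchanged.

\smallskip
\emph{Scaling.} Put $N_0=\lfloor\eta^2N/(4C_0)\rfloor$. Then $N_0\ge3$ if the constant in the theorem is large enough. Consider a triple $(S,k,\ell)$ allowed in Lemma~\ref{lem:embed}, with
\begin{equation}\label{eq:budget}
\ell^2\le\kappa,\qquad Sk+(S-1)\ell^2\le N_0 .
\end{equation}
Let $m=\lfloor d/(S(k\ell+k+1))\rfloor$, and ignore the unused coordinates. Choose sets $\cA$ and $\cB$ of at least $n/4$ agents at distance $D_0$. With $r_0=(4C_0/\eta)\sqrt{\eps/L_2}$, set
\[
f_i(x)=\frac n{|\cA|}\frac{\eps r_0}\eta F_A(x/r_0)\quad(i\in\cA),\qquad
f_i(x)=\frac n{|\cB|}\frac{\eps r_0}\eta F_B(x/r_0)\quad(i\in\cB),
\]
and $f_i=0$ for all other agents. By Lemma~\ref{lem:embed} and \eqref{eq:budget}, with probability $1-o(1)$ Assumption~\ref{ass:smooth} holds and every $\eps$-stationary point of $f$ determines $J_{S,k}$. On the remaining inputs, we extend the agents' rules arbitrarily.

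\smallskip
\emph{Simulation.} Let $h_0=\min\{(k\ell-1)\tau,\lfloor(D_0-1)/2\rfloor\}$. We show that a two-party protocol can simulate $Sh_0$ rounds of a network protocol with a fixed seed, using one epoch for every $h_0$ rounds.

Suppose that, at the start of an epoch, both parties know all past messages and global sums. Alice then knows the state of every agent outside $\cB$. As long as she learns the new global sums, after $t$ further rounds she knows the state of every agent at distance more than $t$ from $\cB$. The same holds for Bob and $\cA$.

Assign to Alice the agents at distance more than $h_0$ from $\cB$, and assign the others to Bob. The latter are at distance at least $D_0-h_0>h_0$ from $\cA$. Each party can therefore follow its agents throughout the epoch. A global sum is computed by one short exchange of two partial sums of $db$ bits, and an epoch contains at most $k\ell-1$ global sums. In the long exchange, each party reports all messages sent by its agents. At the end, one party knows the output.

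Here $\Lambda_0=db$ and $\Lambda\le CS(n^3q+k\ell)db$. Along any sequence with $\max\{b,\log(nq)\}/d\to0$, we have $m\to\infty$, $\Lambda_0=o(m^2)$ and $\Lambda=e^{o(m)}$. If the network protocols in such a sequence succeeded with probability $1/2$ within $Sh_0$ rounds, then for suitable seeds one party would find $J_{S,k}$ with probability $1/2-o(1)$. This contradicts Lemma~\ref{lem:hiding}.

Only finitely many triples satisfy \eqref{eq:budget}. So there is $\theta(N,\kappa)>0$ such that, for all of them,
\begin{equation}\label{eq:K}
K>Sh_0\ge\tfrac14\,aS\min\{k\ell,\varkappa\},\qquad
a:=\min\{\tau,D_0\},\quad\varkappa:=D_0/a .
\end{equation}

\smallskip
\emph{Choice of parameters.} First take $S=1$, $k=N_0$, and the largest odd $\ell\le\sqrt\kappa$. Then \eqref{eq:K} gives
\[
K\gtrsim a\min\{\sqrt\kappa N,\ \varkappa\}.
\]
If $N\le\varkappa^{2/3}$, then $\varkappa^{1/3}N\le\varkappa$, and the theorem follows.

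Otherwise also take the largest odd $\ell\le\min\{\sqrt\kappa,\varkappa^{1/3},\sqrt{N_0/3}\}$, with $k=2\ell^2$ and $S=\lfloor N_0/(3\ell^2)\rfloor$. This triple satisfies \eqref{eq:budget}, and
\[
K\gtrsim aS\ell^3\gtrsim aN\ell\gtrsim a\min\{\sqrt\kappa N,\ \varkappa^{1/3}N\}.
\]
The two bounds together give $K\gtrsim a\min\{\sqrt\kappa N,\ \varkappa+\varkappa^{1/3}N\}=\Psi(a,D_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $\min\{N,\kappa\}\ge(D/\tau)^{2/3}$, then $\Psi(\tau,D)\asymp\tau^{2/3}D^{1/3}N$. Gossip alone is the case $\tau=\infty$, and $\Psi(D,D)\asymp DN$.

Without gossip, Alice can follow all agents outside $\cB$, and Bob all agents in $\cB$, for any number of rounds. The simulation then works with $S=1$ and $h_0=(k\ell-1)\tau$, and the first choice of parameters gives $K\gtrsim\tau\sqrt\kappa N$. Algorithm~\ref{alg:main} with $H=0$ attains this bound.

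If $\kappa\le1$, then $\Psi(\tau,D)=\tau L_1\Delta/\eps^2$. The lower bound persists on the larger class with no condition on the Hessians. Gradient descent attains it on that class and uses no gossip.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On rings and meshes in high dimension, gossip and periodic global averaging are substitutes for problems with Lipschitz gradients only, and they complement each other once the Hessians are Lipschitz. In the second case the optimal network factor at high accuracy is $\tau^{2/3}D^{1/3}$. No amount of local computation and no encoding of the messages improves it.

The bounds leave gaps in two situations: when $d\gg qD$, so that the links cannot deliver a Hessian in one crossing, and on graphs such as expanders, where $D_0\ll D$. We have not made the dimension threshold in Theorem~\ref{thm:lower} explicit. The lower bound applies in particular to methods that use stochastic gradients, but the upper bound does not account for the cost of sampling. Including that cost, and finding the corresponding law for convex problems, are left open.

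\end{document}
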